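# Learning Monotone Mean-Field Games at the Single-Agent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone Mean-Field Games (MFGs) contain Concave Utility Reinforcement Learning (CURL), and therefore ordinary RL. Their equilibria appear much harder to learn than optimal policies: the usual no-regret argument needs order $\varepsilon^{-4}$ samples to reach exploitability $\varepsilon$, and pays polynomially for the Lipschitz constant of the reward. We show that neither loss is necessary. With $S$ states, $A$ actions, horizon $H$, and unknown dynamics and rewards, a model-free variant of Online Mirror Descent (OMD) finds an $\varepsilon$-equilibrium from $\tilde O(H^5SA/\varepsilon^2)$ samples. This is optimal in $S$, $A$ and $\varepsilon$, up to logarithms. The Lipschitz constant enters only through logarithms, and one such logarithm is unavoidable. The rate $\varepsilon^{-2}$ persists when the learner sees only trajectories of the population it deploys. Finally, with a simulator, the population can be kept at expected exploitability $\tilde O(t^{-1/2})$ at every round $t$, which gives the optimal exponent for Nash regret. No potential or strong monotonicity is assumed.

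## 1 Introduction

Exploration, imitation and constrained control all ask for a policy whose occupancy measure maximizes a concave utility $F$. Geist et al. [1] identified these problems with monotone MFGs whose reward is $\nabla F$, and observed that OMD, an MFG algorithm, solves them quickly. Their guarantees and experiments assume a known model. They left the approximate setting open, noting how far both fields lag behind RL there.

Learning an equilibrium has a difficulty that RL does not have. The returned policy is judged under the reward that its own population creates. No-regret learning controls an average over past rewards, and converting this into exploitability costs a square root, as it does in [1, Thm. 3]. Moreover, if the reward is $\beta$-Lipschitz, the population may have to be placed with precision $\varepsilon/\beta$. For large $\beta$, this is far finer than the precision to which the dynamics can be estimated from $\varepsilon^{-2}$ samples.

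We show that monotone games can nevertheless be learned at the rate of RL. We add to the game a logarithmic number of weak but sharply curved penalties, called anchors. Together they cost only $\varepsilon$ in exploitability, yet each one halves the distance between the learner and an equilibrium of the penalized game. This leads to the following results, where $\tilde O$ hides powers of logarithms of all parameters, including $\beta$.

| Feedback | Guarantee | Result |
|---|---|---|
| Generative model | $\varepsilon$-equilibrium from $\tilde O(H^5SA/\varepsilon^2)$ calls | Thm. 1 |
| Trajectories of the population only | $\varepsilon$-equilibrium from $\tilde O(H^8S^4A^4/\varepsilon^2)$ episodes | Thm. 2 |
| Generative model | expected exploitability $\tilde O(H^5S^2A^2/\sqrt t)$ at every round $t$ | Thm. 3 |

The exponents of $\varepsilon$ and $t$ are optimal (Thm. 4).

## 2 Background and Related Works

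Let $\mathcal X=\{1,\dots,H\}\times\mathcal S$ be the set of time-indexed states, with $|\mathcal S|=S$. Let $\mathcal A$ be a set of $A\ge2$ actions, with simplex $\Delta_{\mathcal A}$, and put $D=HSA$. An agent starts in the first layer according to $\rho_0$, and moves to the next layer according to $P(\cdot|x,a)$.

A policy is a family $\pi=(\pi_x)_{x\in\mathcal X}$ with $\pi_x\in\Delta_{\mathcal A}$. We write $\rho_\pi(x)$ for the probability of visiting $x$, and $\mu_\pi(x,a)=\rho_\pi(x)\pi_x(a)$ for the occupancy measure. These measures form a polytope $M$. In a *mixture*, each agent draws a policy at the start, so occupancy measures combine linearly.

### 2.1 Monotone Mean-Field Games

The reward is a map $R:M\to[0,1]^{\mathcal X\times\mathcal A}$, and $R(\pi)$ abbreviates $R(\mu_\pi)$. We assume Lasry–Lions monotonicity [2] and a known Lipschitz bound $\beta\ge1$:
$$\langle R(\mu)-R(\mu'),\mu-\mu'\rangle\le0,\qquad \|R(\mu)-R(\mu')\|_\infty\le\beta\|\mu-\mu'\|_1 .$$

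**Exploitability.** Define $\phi(\mu)=\max_{\mu'\in M}\langle R(\mu),\mu'-\mu\rangle\in[0,H]$ and $\phi(\pi)=\phi(\mu_\pi)$. An $\varepsilon$-equilibrium has $\phi\le\varepsilon$. Since $M$ has diameter at most $2H$, the function $\phi$ is $3\beta H$-Lipschitz for $\|\cdot\|_1$.

**CURL.** If $R=\nabla F$ with $F$ concave, then $\max_MF-F(\mu)\le\phi(\mu)$. Our guarantees thus also bound CURL suboptimality.

**Discounting.** The discounted games of [1] reduce to this setting. Let agents act uniformly after step $H$. The discounted occupancy measure is then a linear image $U\mu$ of $\mu$. The reward $U^\top R(U\mu)$ satisfies our assumptions, and the two exploitabilities differ by at most $\gamma^H$. A last-layer reward is sampled by a rollout of geometric length.

### 2.2 Feedback

The learner does not know $\rho_0$, $P$ or $R$. In each round it deploys a population $\mu$. Nature then draws a table $\tilde R\in[0,1]^{\mathcal X\times\mathcal A}$ with conditional mean $R(\mu)$.

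**Sweeps.** The learner deploys a policy. It sees $\tilde R$ and one successor of every pair $(x,a)$, drawn independently of each other and of $\tilde R$. A sweep amounts to $D$ calls to a generative model.

**Episodes.** The learner deploys a mixture. It sees the trajectory of one random member of that population, independent of $\tilde R$, and the entries of $\tilde R$ along it. There is no simulator and no separate exploring agent.

### 2.3 Related Works

**MFGs.** Fictitious play [3] and OMD [4] were analyzed for monotone games in continuous time. Discrete-time fictitious play can converge at an arbitrarily slow polynomial rate, already in zero-sum games [5]. Recent proximal and Mirror-Prox methods address the computation of equilibria [6, 7, 8], and sample-based rates are known for entropy-regularized games [9, 10].

The closest work is that of Hu and Zhang [11]. For unregularized monotone games, they obtain Nash regret of order $T^{11/12}$, or $T^{3/4}$ under strong monotonicity, plus a finite-population term. We work in the mean-field limit. Huang et al. [12] obtain $\varepsilon^{-2}$ rates without monotonicity, but need a model class of bounded complexity and do not give an efficient algorithm.

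**CURL.** Lin et al. [13] obtain the rate $\varepsilon^{-2}$ for utility suboptimality in linear MDPs. That criterion requires a potential and is weaker than exploitability.

**Optimization.** Accumulating regularizers centered at successive iterates is due to Allen-Zhu [14]. Chen and Luo [15] used this idea for stochastic saddle-point problems in a known Euclidean space, with a term linear in the Lipschitz constant. Here the feasible set is itself unknown, and linear dependence on $SA$ calls for a different geometry. Our penalty is the hyperbolic entropy of Ghai et al. [16], and our Lyapunov function is the Fenchel coupling of [17]. For the iterates actually played in monotone games with noisy gradients, Abe et al. [18] obtain the rate $\tilde O(t^{-1/7})$ with an uncoupled method. Our learner is centralized.

## 3 Anchors Pin Down an Equilibrium

**Anchors.** For $\zeta\in(0,\frac12]$ and $z\in\mathbb R^{\mathcal A}$, let
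$$\psi_\zeta(z)=\sum_a\int_0^{z_a}\operatorname{arcsinh}(t/\zeta)\,dt .$$
The *anchor* $(c,\tau,\zeta)$, located at the policy $c$ with weight $\tau$ and width $\zeta$, is the family of functions $p\mapsto\tau\psi_\zeta(p-c_x)$. A *regularizer* $\Omega=(\Omega_x)$ is a finite sum of anchors.

Throughout, $L$ is an upper bound on $\operatorname{arcsinh}(1/\zeta)$ for all widths in use. On the simplex, $\psi_\zeta(\cdot-c_x)$ is convex, nonnegative and $L$-Lipschitz for $\|\cdot\|_1$. Since $\operatorname{arcsinh}2\ge1$,
$$\|p-c_x\|_1-2A\zeta\le\psi_\zeta(p-c_x)\le L\|p-c_x\|_1\le2L.\tag{1}$$
An anchor exerts a small force everywhere, but its curvature grows near $c$.

**Property 1.** *Let $\Omega$ contain the anchor $(c,\tau,\zeta)$, and put $w_x(q)=\|q-c_x\|_1+A\zeta$. Let $p,q\in\Delta_{\mathcal A}$, $\ell=\|p-q\|_1$ and $\vartheta\in(0,1]$. On $[0,1]$, the second derivative of $t\mapsto\Omega_x(q+t(p-q))$ is at least*
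$$\frac{\tau\ell^2}{w_x(q)+\ell}\ \ge\ \tau\vartheta\big(\ell-\vartheta w_x(q)\big).$$
*In particular, $B_x(q,p):=\Omega_x(q)-\Omega_x(p)-\langle\nabla\Omega_x(p),q-p\rangle\ge\frac{\tau\vartheta}2(\ell-\vartheta w_x(q))$.*

*Proof.* The Hessian of $\psi_\zeta$ at $z$ is diagonal, with entries at least $1/(|z_a|+\zeta)$. By Cauchy–Schwarz, the second derivative at a point $q'$ of the segment is at least $\tau\ell^2/w_x(q')$, and $w_x(q')\le w_x(q)+\ell$. Finally, $\ell^2/(w+\ell)\ge2\vartheta\ell-\vartheta^2(w+\ell)\ge\vartheta\ell-\vartheta^2w$. ∎

**Regularized games.** For a reward vector $r$, define
$$Q_r^{\pi,\Omega}(x,a)=r(x,a)+\sum_{x'}P(x'|x,a)V_r^{\pi,\Omega}(x'),\qquad V_r^{\pi,\Omega}(x)=\langle\pi_x,Q_r^{\pi,\Omega}(x,\cdot)\rangle-\Omega_x(\pi_x),$$
with value zero after the last layer. We omit $\Omega$ when it is zero.

An *$\Omega$-equilibrium* is a policy $\pi^*$ maximizing $\pi\mapsto V^{\pi,\Omega}_{R(\pi^*)}(x)$ at every $x$. If $\Omega$ contains an anchor, strict convexity makes the best response unique and continuous in the reward. An $\Omega$-equilibrium then exists by Brouwer's theorem.

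**Weights.** Given $\tau\le1$ and $\zeta$, set
$$K=\lceil2L\rceil,\qquad\theta=\frac1{8L},\qquad\chi=\frac{\theta^2\tau}{16},\qquad\xi=\frac{\chi}{2\beta H^3S}.$$
To keep track of unvisited states, the analysis starts a fictitious mass $\xi$ from every state. Let $\rho^{x_0}_\pi$ and $\mu_\pi^{x_0}$ be the occupancies started from $x_0$, and define
$$\nu_\pi=\rho_\pi+\xi\sum_{x_0}\rho_\pi^{x_0},\qquad d(\pi',\pi)=\sum_x\nu_{\pi'}(x)\|\pi'_x-\pi_x\|_1,$$
$$J_r^\Omega(\pi)=\sum_x\nu_\pi(x)\big[\langle\pi_x,r(x,\cdot)\rangle-\Omega_x(\pi_x)\big]=\langle\rho_0+\xi\mathbf 1,V_r^{\pi,\Omega}\rangle .$$
We have $\nu_\pi\ge\xi$ and $\sum_x\nu_\pi(x)\le2H$.

For regularizers $\Omega$ and $f$, telescoping $V_r^{\pi,f}$ along the trajectories of $\pi'$ gives the performance difference identity
$$J_r^\Omega(\pi')-J_r^f(\pi)=\sum_x\nu_{\pi'}(x)\Big[\langle Q_r^{\pi,f}(x,\cdot),\pi'_x-\pi_x\rangle-\Omega_x(\pi'_x)+f_x(\pi_x)\Big].\tag{2}$$
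It also holds with $\xi=0$. Applied without regularizers to a vector of signs $r$, it gives
$$\|\mu_{\pi'}-\mu_\pi\|_1\le H\sum_x\rho_{\pi'}(x)\|\pi'_x-\pi_x\|_1\le H\,d(\pi',\pi).\tag{3}$$

Monotonicity implies that an anchor placed near an equilibrium cannot push it far away.

**Property 2.** *Let $\pi^*$ be an $\Omega$-equilibrium. For every policy $\pi$,*
$$J^\Omega_{R(\pi)}(\pi^*)-J^\Omega_{R(\pi)}(\pi)\ge-\tfrac\chi H\|\mu_{\pi^*}-\mu_\pi\|_1\ge-\chi\,d(\pi^*,\pi).\tag{4}$$
*Moreover, if $\pi^+$ is an equilibrium for $\Omega$ plus the anchor $(c,\tau,\zeta)$, then*
$$d(\pi^+,c)\le2L\,d(\pi^*,c)+6HA\zeta.\tag{5}$$

*Proof.* The left side of (4) would be nonnegative with $R(\pi^*)$ in place of $R(\pi)$. The change of reward adds
$$\langle R(\pi)-R(\pi^*),\mu_{\pi^*}-\mu_\pi\rangle+\xi\sum_{x_0}\langle R(\pi)-R(\pi^*),\mu^{x_0}_{\pi^*}-\mu^{x_0}_\pi\rangle .$$
The first term is nonnegative by monotonicity. The second is at least $-2\xi H^2S\beta\|\mu_{\pi^*}-\mu_\pi\|_1$. With (3), this proves (4).

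For (5), let $\Psi(\pi)=\sum_x\nu_\pi(x)\psi_\zeta(\pi_x-c_x)$, $d^+=d(\pi^+,c)$ and $d^*=d(\pi^*,c)$. Then
$$\tau(d^+-4HA\zeta-Ld^*)\overset{(a)}\le\tau\Psi(\pi^+)-\tau\Psi(\pi^*)\overset{(b)}\le J^\Omega_{R(\pi^+)}(\pi^+)-J^\Omega_{R(\pi^+)}(\pi^*)\overset{(c)}\le\chi(d^++d^*).$$
Here (a) is (1), (b) is the optimality of $\pi^+$, and (c) uses (4), the triangle inequality through $\mu_c$, and (3). Rearranging with $\chi\le\tau/4$ and $L\ge1$ gives (5). ∎

**The anchoring scheme.** Let $(c,\tau,\zeta)$ be the latest anchor of $\Omega$. We say that $c'$ *refines* $\Omega$ if every $\Omega$-equilibrium $\pi^*$ satisfies
$$d(\pi^*,c')\le2\theta W+\tfrac12HA\zeta,\qquad\text{where }W=\sum_x\nu_{\pi^*}(x)\,w_x(\pi^*_x).\tag{6}$$
The scheme starts from a regularizer $\Omega^0=f$ and the uniform policy $c^1$. For $k=1,\dots,K$, it forms $\Omega^k$ by adding the anchor $(c^k,\tau,\zeta)$ to $\Omega^{k-1}$, then computes a refinement $c^{k+1}$ of $\Omega^k$. Let $\pi^k$ be an $\Omega^k$-equilibrium, chosen as a measurable function of $\Omega^k$.

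**Property 3.** *The scheme satisfies $d(\pi^K,c^{K+1})\le8HA\zeta$. If (6) holds at each stage in conditional expectation, this bound holds in expectation.*

*Proof.* Let $e_k=d(\pi^k,c^{k+1})$, so that $e_1\le4H$. Since $W\le d(\pi^*,c)+2HA\zeta$, Eqs. (5) and (6) give
$$e_{k+1}\le2\theta(2Le_k+6HA\zeta)+HA\zeta\le\tfrac12e_k+3HA\zeta .$$
Hence $e_K\le2^{3-K}H+6HA\zeta$, and $2^{-K}\le e^{-L}\le\zeta/2$. The recursion is linear, so it passes to expectations. ∎

Each stage thus needs only the relative accuracy $\theta$, although the final accuracy $\zeta$ is exponentially small in $L$.

## 4 Algorithms

### 4.1 Anchored Online Mirror Descent

We replace the softmax of OMD by
$$\Pi_\Omega(Y)_x=\operatorname*{argmax}_{p\in\Delta_{\mathcal A}}\ \langle Y(x,\cdot),p\rangle-\Omega_x(p).$$
This is a separable concave problem, solvable by bisection. Given a sweep at $\pi$, with successors $x'_{x,a}$, we compute backward
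$$\hat Q(x,a)=\tilde R(x,a)+\hat V(x'_{x,a}),\qquad\hat V(x)=\langle\pi_x,\hat Q(x,\cdot)\rangle-\Omega_x(\pi_x).\tag{7}$$
Each successor is independent of the values computed at later layers, so $\hat Q$ is unbiased for $Q^{\pi,\Omega}_{R(\pi)}$. If $\Omega\le1$ on the simplex, then $|\hat Q|\le H$.

> **Algorithm 1 (Anchored OMD).** Input: $f,\tau,\zeta,L$.
>
> Set $\alpha=\frac{\theta^2\tau^2}{128H^2}$ and $N=\big\lceil\frac2\alpha\ln\frac{12H^2}{\theta\tau\zeta}\big\rceil$. Start from $Y=0$, $\Omega=f$ and the uniform policy $c$. Repeat $K$ times:
> 1. Add the anchor $(c,\tau,\zeta)$ to $\Omega$.
> 2. For $N$ rounds, deploy $\Pi_\Omega(Y)$, compute $\hat Q$ by (7), and set $Y\leftarrow(1-\alpha)Y+\alpha\hat Q$.
> 3. Set $c\leftarrow\Pi_\Omega(Y)$.
>
> Return $c$.

An update moves the policy by an amount proportional to its distance from the latest anchor. The effect of the noise therefore shrinks with the error.

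**Property 4.** *If $\Omega\le1$ throughout, each stage of Algorithm 1 satisfies (6) in conditional expectation.*

*Proof.* Fix a stage and an $\Omega$-equilibrium $\pi^*$. Define
$$E_x(y)=\Omega_x(\pi^*_x)-\langle y,\pi^*_x\rangle+\max_{p\in\Delta_{\mathcal A}}\{\langle y,p\rangle-\Omega_x(p)\},\qquad\mathcal E=\sum_x\nu_{\pi^*}(x)E_x(Y(x,\cdot)).$$
If $p$ is the maximizer for $y$, first-order optimality gives
$$E_x(y)=\Omega_x(\pi_x^*)-\Omega_x(p)-\langle y,\pi^*_x-p\rangle\ge B_x(\pi^*_x,p).$$
Since $|Y|\le H$, we always have $\mathcal E\le6H^2$. By Property 1, the current policy $\pi=\Pi_\Omega(Y)$ satisfies
$$d(\pi^*,\pi)\le\vartheta W+\frac{2\mathcal E}{\vartheta\tau}\qquad\text{for all }\vartheta\in(0,1].\tag{8}$$

Consider one update $y\to y'$ at a state $x$, with maximizers $p,p'$ and $\ell=\|p'-p\|_1$. We have $\|y'-y\|_\infty\le2\alpha H\le\tau/2$. Property 1 and the two optimality conditions give
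$$\frac{\tau\ell^2}{w_x(p)+\ell}\le\langle\nabla\Omega_x(p')-\nabla\Omega_x(p),p'-p\rangle\le\langle y'-y,p'-p\rangle\le2\alpha H\ell .$$
Hence $\ell\le4\alpha Hw_x(p)/\tau$, and $\langle y'-y,p'-p\rangle\le\alpha\chi w_x(p)$.

The function $E_x$ is convex, with gradient $p'-\pi^*_x$ at $y'$. Therefore
$$
\begin{aligned}
E_x(y')&\le E_x(y)+\alpha\langle\hat Q(x,\cdot)-y,\,p-\pi^*_x\rangle+\alpha\chi w_x(p)\\
&=(1-\alpha)E_x(y)+\alpha\big[\langle\hat Q(x,\cdot),p-\pi^*_x\rangle+\Omega_x(\pi^*_x)-\Omega_x(p)\big]+\alpha\chi w_x(p).
\end{aligned}
$$
Sum with weights $\nu_{\pi^*}$ and take the expectation over the sweep. By (2) and (4), the brackets sum to at most $\chi d(\pi^*,\pi)$. The terms $w_x(p)$ sum to at most $W+d(\pi^*,\pi)$. Using (8) with $\vartheta=1$, the updated value $\mathcal E'$ satisfies
$$\mathbb E[\mathcal E']\le(1-\alpha)\mathcal E+\alpha\chi\Big(3W+\frac{4\mathcal E}\tau\Big)\le\Big(1-\frac\alpha2\Big)\mathcal E+\frac{\alpha\theta^2\tau}4W .$$
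After $N$ rounds, $\mathbb E[\mathcal E]\le6H^2e^{-\alpha N/2}+\theta^2\tau W/2$. Now (8) with $\vartheta=\theta$ gives $\mathbb E[d(\pi^*,\pi)]\le2\theta W+\zeta$, and $\zeta\le HA\zeta/2$. ∎

**Theorem 1.** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 with*
$$f=0,\qquad\zeta=\frac{\varepsilon\delta}{48\beta AH^3},\qquad L=\operatorname{arcsinh}(1/\zeta),\qquad\tau=\frac{\varepsilon}{4HKL}.$$
*It uses $O(H^4L^8/\varepsilon^2)$ sweeps, and its last iterate is an $\varepsilon$-equilibrium with probability at least $1-\delta$.*

*Proof.* By (1), $0\le\Omega^K_x\le\varepsilon/(2H)$. Any trajectory pays a total penalty of at most $\varepsilon/2$, so $\phi(\pi^K)\le\varepsilon/2$. By the Lipschitz continuity of $\phi$ and (3),
$$\phi(c^{K+1})\le\tfrac\varepsilon2+3\beta H^2d(\pi^K,c^{K+1}).$$
By Properties 3 and 4, the last term has expectation at most $24\beta AH^3\zeta=\varepsilon\delta/2$. Markov's inequality gives the guarantee. The number of sweeps is $KN=O(L^2/\alpha)=O(H^4L^8/\varepsilon^2)$. ∎

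The logarithmic dependence on $\beta$ matters for entropy maximization. After rescaling to $[0,1]$, the smoothed reward $-\ln(\rho(x)+\sigma)$ costs only powers of $\ln(1/\sigma)$.

### 4.2 Learning from the Population's Own Trajectories

With episodes, exploring changes the population, and hence the reward to be measured. We proceed in two phases. The first finds a policy $c$ and a bonus that is large where $c$ is rarely present. The second applies Theorem 1 to a one-state game whose actions are small modifications of $c$.

The first phase uses the following result of Jin et al. [19, Thm. 3], written for rewards and after adding dummy initial and final states. Their efficient algorithm UOB-REPS picks each policy $\pi_t$ as a function of the past. An adversary picks $r_t\in[0,1]^{\mathcal X\times\mathcal A}$, possibly depending on the past, and the learner sees $r_t$ along its trajectory. With unknown transitions, and with probability at least $1-\delta$,
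$$\max_{u\in M}\sum_{t\le T}\langle r_t,u-\mu_{\pi_t}\rangle=O\Big(H^2S\sqrt{AT\ln(TD/\delta)}\Big).\tag{9}$$
We learn the bonus as a dual player, as Zahavy et al. [20] do for CURL. Put $\kappa=\varepsilon/(4D)$ and $\mathcal B=[\kappa,6H]^{\mathcal X\times\mathcal A}$.

**Property 5.** *From $\tilde O(H^8S^4A^4/\varepsilon^2)$ episodes, one can compute a policy $c$ and $\bar b\in\mathcal B$ such that, with probability at least $1-\delta/2$:*

1. *$\langle R(u)+\bar b,u-\mu_c\rangle\le\kappa/6$ for all $u\in M$;*
2. *$\bar b(x,a)\mu_c(x,a)\le2\kappa$ for all $(x,a)$;*
3. *$\bar b(x,a)\mu_c(x,a)\ge\kappa/2$ whenever $\bar b(x,a)\le3H$.*

*Proof.* Run UOB-REPS for $T$ episodes on the rewards $(\tilde R_t+b_t)/(7H)$. Let $\mu_t=\mu_{\pi_t}$, and let $\hat\mu_t$ be the indicator vector of the observed pairs. Put $\Lambda(b)=\kappa\sum_{x,a}\ln b(x,a)$.

Update $b_t\in\mathcal B$ by projected gradient descent on $b\mapsto\langle b,\hat\mu_t\rangle-\Lambda(b)$, with step $6H/\sqrt T$. All partial derivatives lie in $[-1,1]$, so this player has regret at most $6HD\sqrt T$.

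Let $\bar\mu,\hat\mu,\bar b$ be the time averages of $\mu_t,\hat\mu_t,b_t$. Take $c_x\propto\hat\mu(x,\cdot)$, arbitrary if $x$ was never visited. Write $s=\sqrt{\ln(TD/\delta)/T}$. By Azuma's inequality and a union bound, the following estimates hold together with (9), with probability at least $1-\delta/2$.

- Every coordinate of $\hat\mu-\bar\mu$ and of $\frac1T\sum_t(\tilde R_t-R(\mu_t))$ is $O(s)$.
- The time averages of $\langle\tilde R_t-R(\mu_t),\mu_t\rangle$ and of $\langle b_t,\hat\mu_t-\mu_t\rangle$ are $O(H^2s)$.

The two regret bounds then give, for all $u\in M$ and $b\in\mathcal B$,
$$\frac1T\sum_t\langle R(\mu_t)+b_t,u-\mu_t\rangle\le O(H^2Ds),\qquad\frac1T\sum_t\big[\langle b_t-b,\mu_t\rangle-\Lambda(b_t)+\Lambda(b)\big]\le O(H^2Ds).$$
Add these inequalities. Use $\langle R(\mu_t),u-\mu_t\rangle\ge\langle R(u),u-\mu_t\rangle$ and the concavity of $\Lambda$ to obtain
$$\langle R(u),u-\bar\mu\rangle+\langle\bar b,u\rangle-\langle b,\bar\mu\rangle-\Lambda(\bar b)+\Lambda(b)\le O(H^2Ds).\tag{10}$$

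If $\bar\pi$ generates $\bar\mu$, then $\sum_x\rho_{\bar\pi}(x)\|\bar\pi_x-c_x\|_1\le2\|\hat\mu-\bar\mu\|_1$. By (3), $\|\mu_c-\bar\mu\|_1=O(HDs)$, so (10) also holds with $\mu_c$ in place of $\bar\mu$. Choose $T=\tilde O(H^4D^2/\kappa^2)$ so that its right side is at most $\kappa/6$.

Taking $b=\bar b$ gives item 1. Now take $u=\mu_c$, and let $b$ differ from $\bar b$ in a single coordinate $i$. If $\bar b_i\le3H$, doubling it gives $\bar b_i\mu_c(i)\ge\kappa(\ln2-\frac16)\ge\kappa/2$. If $\bar b_i\ge2\kappa$, halving it gives $\bar b_i\mu_c(i)\le2\kappa(\ln2+\frac16)\le2\kappa$. If $\bar b_i<2\kappa$, item 2 is immediate. ∎

**Theorem 2.** *From $\tilde O(H^8S^4A^4/\varepsilon^2)$ episodes, one can compute a mixture of $D+1$ policies that is an $\varepsilon$-equilibrium with probability at least $1-\delta$.*

*Proof.* Take $c$ and $\bar b$ from Property 5, and let $c^0=c$. For each pair $j=(x,a)$, let $c^j$ agree with $c$ except at $x$, where
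$$c^j_x=c_x+c_x(a)(\mathbf e_a-c_x)$$
and $\mathbf e_a$ is the point mass at $a$. The likelihood ratio $\Gamma_j$ of a trajectory under $c^j$ relative to $c$ lies in $[0,2]$. It can be computed without knowing $P$.

**A one-state game.** For a distribution $\lambda$ on these $D+1$ policies, define
$$u_\lambda=\tfrac12\mu_c+\tfrac12\sum_j\lambda_j\mu_{c^j},\qquad G_j(\lambda)=\langle R(u_\lambda)+\bar b,\mu_{c^j}\rangle .$$
This game is monotone, because
$$\langle G(\lambda)-G(\lambda'),\lambda-\lambda'\rangle=2\langle R(u_\lambda)-R(u_{\lambda'}),u_\lambda-u_{\lambda'}\rangle .$$
Moreover, $G/(28H^2)$ is $\beta$-Lipschitz.

Deploy $u_\lambda$, and multiply the observed total of $\tilde R+\bar b$ by $2\Gamma_j/(1+\sum_i\lambda_i\Gamma_i)$. For all $j$ at once, this gives an unbiased estimate of $G_j(\lambda)$ in $[0,28H^2]$. One episode therefore simulates a sweep of the one-state game. By Theorem 1, $\tilde O(H^4/\kappa^2)$ episodes give, with probability at least $1-\delta/2$, a distribution $\lambda$ such that
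$$\max_jG_j(\lambda)-\langle\lambda,G(\lambda)\rangle\le\kappa/6.\tag{11}$$

We return $u=u_\lambda$. Let $r=R(u)+\bar b$, $Q=Q^c_r$ and $V=V^c_r$. Item 1 of Property 5 gives $\langle\lambda,G\rangle-G_0=2\langle r,u-\mu_c\rangle\le\kappa/3$. So by (11), for $j=(x,a)$,
$$\mu_c(x,a)\big(Q(x,a)-V(x)\big)=G_j-G_0\le\kappa/2.\tag{12}$$

**Optimism.** Let $V^\star$ be the optimal value function for the fixed reward $R(u)$. We prove $V\ge V^\star$ by backward induction. This is clear if $V(x)\ge H$, so assume $V(x)<H$. Some action at $x$ then has bonus below $H$, and item 3 gives $\rho_c(x)\ge\kappa/(2H)$.

Suppose that $\bar b(x,a)>3H$ for some $a$. Let $u'$ be the occupancy measure of $c$ modified to play $a$ at $x$. Under the reward $R(u')+\bar b$, the value of $c$ at $x$ is at most $V(x)+H<2H$, while the value of action $a$ exceeds $3H$. Hence $\langle R(u')+\bar b,u'-\mu_c\rangle\ge H\rho_c(x)\ge\kappa/2$, contradicting item 1.

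Item 3 therefore applies to every action at $x$, and (12) gives $Q(x,a)-V(x)\le\bar b(x,a)$. Thus
$$V(x)\ge\max_a\Big\{R(u)(x,a)+\sum_{x'}P(x'|x,a)V(x')\Big\}\ge V^\star(x).$$

**Exploitability.** We have shown that $\max_{\mu\in M}\langle R(u),\mu\rangle\le G_0$. By (11), $\langle r,u\rangle\ge G_0-\kappa/12$. Since $u\le\frac32\mu_c$, item 2 gives
$$\phi(u)\le\kappa/12+\langle\bar b,u\rangle\le\kappa/12+3\kappa D\le\varepsilon.\qquad∎$$

Committing to this mixture, with $\varepsilon$ of order $T^{-1/3}$, gives Nash regret $\sum_{t\le T}\phi(\mu_t)=\tilde O(T^{2/3})$ from episodes alone, for fixed $S,A,H$.

### 4.3 Staying Near Equilibrium While Learning

The intermediate policies of Algorithm 1 may be very exploitable. We now implement the anchoring scheme so that long measurements are made only near equilibrium. Each refinement will query few policies. Before measuring at a query $z$, we anchor the game at $z$ and solve it recursively at a coarser accuracy.

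The number of queries is kept small by the "ellipsoid against hope" argument of Papadimitriou and Roughgarden [21].

**Property 6.** *Let $\omega\in(0,\frac12]$. Suppose each queried policy $z^i$ is answered by an arbitrary vector $g^i\in[-2H,2H]^{\mathcal X\times\mathcal A}$. After $O(D^2\ln(D/\omega))$ adaptive queries, one can compute convex weights $\lambda_i$ such that*
$$\sum_i\lambda_i\langle g^i(x,\cdot),p-z^i_x\rangle\le\omega\qquad\text{for all }x\text{ and all }p\in\Delta_{\mathcal A}.$$

*Proof.* Run the ellipsoid method in the affine hull of the simplex $\Delta$ over $\mathcal X\times\mathcal A$, starting from the unit ball at its centroid. Cut centers outside the relative interior using a facet. At an interior center $u$, query $z_x\propto u(x,\cdot)$ and set $v(x,a)=g(x,a)-\langle g(x,\cdot),z_x\rangle$. Then $\langle v,u\rangle=0$. If $v=0$, we are done. Otherwise keep the half-space $\langle v,\cdot\rangle\ge0$.

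Suppose some $u'\in\Delta$ has $\langle v^i,u'\rangle>\omega$ for all $i$. Then $(1-s)u'+s\Delta$, with $s=\omega/(8H)$, survives every cut. This set contains a ball of radius $s/D$, while each cut multiplies the volume by at most $e^{-1/(2D)}$. After the stated number of steps, we must therefore have $\max_{u\in\Delta}\min_i\langle v^i,u\rangle\le\omega$. Linear programming duality gives $\lambda$. ∎

Call a policy $y$ *$(\eta,\omega)$-stable for $f$* if, for all $x$ and $p\in\Delta_{\mathcal A}$,
$$\langle Q^{y,f}_{R(y)}(x,\cdot),p-y_x\rangle-f_x(p)+f_x(y_x)\le\eta\|p-y_x\|_1+\omega.\tag{13}$$
We only use parameters $\omega\le\eta\le1/(40L)$ and regularizers $f$ of total weight at most $10\eta$. Such an $f$ is $1$-Lipschitz and at most $20L\eta\le\frac12$. By (2) with $\xi=0$, stability implies
$$\phi(y)\le H(2\eta+\omega+20L\eta)\le23HL\eta.\tag{14}$$

Fix a budget of $T$ rounds and let $L=C\ln^2(T\beta D)$, for a large absolute constant $C$. Let $n=O(D^2L)$ bound the number of queries in Property 6 for accuracies at least $e^{-L}$. Put $m=2Kn$, taking $n$ large enough that $m\ge6$.

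> **Algorithm 2: Solve$(f,\eta,\omega)$.**
>
> Set $\tau=\frac\eta{4HKL}$, $\ \zeta=\frac{\omega\xi}{72\beta AH^4T^2}$, $\ \eta'=m\eta$ and $\omega'=\frac{\theta\tau\zeta}{40}$.
>
> If $\eta'>1/(40L)$, return the output of Algorithm 1.
>
> Otherwise run the anchoring scheme from $f$ and return $c^{K+1}$. To refine $\Omega$, apply Property 6 with accuracy $\omega'$ and take $c'=\sum_i\lambda_iz^i$. Answer each query $z$ as follows:
> 1. Let $f'$ be $\Omega$ plus the anchor $(z,8\eta',\omega')$, and let $y=\mathrm{Solve}(f',\eta',\omega')$.
> 2. Deploy $y$ and average (7), with regularizer $f'$, over $O(H^2\ln(TD)/(\theta\tau)^2)$ sweeps. Call the result $\bar Q$.
> 3. Answer $g(x,\cdot)=\bar Q(x,\cdot)-\nabla\Omega_x(z_x)$.

The recursive call is admissible, since $f'$ has total weight at most $11\eta+8\eta'\le10\eta'$. If the initial call has $\eta=\omega\ge T^{-1/2}$, the recursion has depth at most $\log_2T$. Each level divides $\omega$ by a polynomial in $T,\beta,D,L$. For $C$ large enough, $L$ therefore bounds $\operatorname{arcsinh}(1/\zeta)$ for every width $\zeta$ in use.

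**Property 7.** *Let $T^{-1/2}\le\eta\le1/(40L)$. Then $\mathrm{Solve}(0,\eta,\eta)$ uses $\tilde O(mH^4/\eta^2)$ sweeps. With probability $1-O(1/T)$, its output is $(\eta,\eta)$-stable for $0$, and the exploitabilities of the policies deployed in these sweeps sum to $\tilde O(m^2H^5/\eta)$.*

*Proof.* Each call makes at most $Kn=m/2$ recursive calls, so there are at most $2/\eta\le2\sqrt T$ calls in total. By Hoeffding's inequality, each estimate satisfies
$$\|\bar Q-Q^{y,f'}_{R(y)}\|_\infty\le\theta\tau/8$$
except with probability $T^{-2}$. By Properties 3 and 4 and Markov's inequality, each use of Algorithm 1 satisfies
$$d(\pi^K,c^{K+1})\le8HA\zeta T^2\tag{15}$$
except with probability $T^{-2}$. We work on the event that none of these fails, and prove by induction that every call returns a stable policy.

**Eq. (15) implies stability.** Write $\Omega^K=f+h$. The function $h$ is at most $\eta/(2H)$ and is $\eta/2$-Lipschitz. Removing it changes $Q$ by at most $\eta/2$, so $\pi^K$ is $(\eta,0)$-stable for $f$.

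Let $s=\max_x\|c^{K+1}_x-\pi^K_x\|_1$. Replacing $\pi^K$ by $c^{K+1}$ changes the reward by at most $\beta H^2s$, by (3). It thus changes $Q$ by at most $\beta H^3s+H(H+1)s\le3\beta H^3s$. The difference of the two sides of (13) changes by at most $9\beta H^3s$. Since $\nu\ge\xi$, Eq. (15) gives $s\le\omega/(9\beta H^3)$, as required.

**Each stage is a refinement.** Fix an $\Omega$-equilibrium $\pi^*$ and a query $z$. By induction, $y$ is $(\eta',\omega')$-stable for $f'$. Write $Q_x=Q^{y,f'}_{R(y)}(x,\cdot)$ and $\ell_x=\|y_x-z_x\|_1$. Property 1 for the anchor at $z$, with $\vartheta=1$, gives
$$f'_x\big(\tfrac{y_x+z_x}2\big)\le\tfrac12f'_x(y_x)+\tfrac12\Omega_x(z_x)-\eta'(\ell_x-A\omega').$$
Applying (13) at this midpoint, we get
$$\langle Q_x,z_x-y_x\rangle-\Omega_x(z_x)+f'_x(y_x)\le-\eta'\ell_x+2A\omega'.\tag{16}$$
On the other hand, $f'\ge\Omega$. So (2), (4) and the triangle inequality give
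$$\sum_x\nu_{\pi^*}(x)\big[\langle Q_x,\pi^*_x-y_x\rangle-\Omega_x(\pi^*_x)+f'_x(y_x)\big]\ge-\chi d(\pi^*,z)-\chi\sum_x\nu_{\pi^*}(x)\ell_x .$$
Subtract the weighted sum of (16). Since $\eta'\ge\chi$, the terms in $\ell_x$ can be dropped:
$$\sum_x\nu_{\pi^*}(x)\big[\langle Q_x-\nabla\Omega_x(z_x),\pi^*_x-z_x\rangle-B_x(\pi^*_x,z_x)\big]\ge-\chi d(\pi^*,z)-4HA\omega'.$$
Replace $Q$ by $\bar Q$, and bound $B_x$ by Property 1 for the latest anchor of $\Omega$, with $\vartheta=\theta$. As $\chi+\theta\tau/8\le\theta\tau/4$, this yields
$$\frac{\theta\tau}4d(\pi^*,z)\le\frac{\theta^2\tau}2W+\sum_x\nu_{\pi^*}(x)\langle g(x,\cdot),\pi^*_x-z_x\rangle+4HA\omega'.$$
Average over the queries with the weights of Property 6. The middle term becomes at most $2H\omega'$. By convexity of $d(\pi^*,\cdot)$,
$$d(\pi^*,c')\le2\theta W+\frac{20HA\omega'}{\theta\tau}=2\theta W+\tfrac12HA\zeta .$$
This is (6). Property 3 now gives (15), which completes the induction.

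**Cost.** Let $\mathcal N(\eta)$ and $\mathcal C(\eta)$ be the worst-case duration and total exploitability of a call on this event. Each measurement lasts $\tilde O(H^4/\eta^2)$ sweeps. By (14), it takes place at exploitability at most $23HLm\eta$. Hence
$$\mathcal N(\eta)\le\tfrac m2\big[\mathcal N(m\eta)+\tilde O(H^4/\eta^2)\big],\qquad\mathcal C(\eta)\le\tfrac m2\big[\mathcal C(m\eta)+\tilde O(mH^5/\eta)\big].$$
In the base case $1/\eta<40Lm$, so $\mathcal N=\tilde O(H^4/\eta^2)$ and $\mathcal C\le H\mathcal N=\tilde O(mH^5/\eta)$. The second recursion reads
$$\eta\,\mathcal C(\eta)\le\tfrac12(m\eta)\,\mathcal C(m\eta)+\tilde O(m^2H^5),$$
which sums geometrically. The same holds for $\eta^2\mathcal N(\eta)$, whose bound does not depend on the event. ∎

**Theorem 3.** *There is a randomized learner, using one sweep per round, whose deployed policies satisfy*
$$\mathbb E[\phi(\pi_t)]=\tilde O\big(H^5S^2A^2/\sqrt t\big)\qquad\text{for every }t\ge1 .$$
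*In particular, its expected Nash regret after $T$ rounds is $\tilde O(H^5S^2A^2\sqrt T)$.*

*Proof.* Use epochs of lengths $T=2,4,8,\dots$. In each, take $\eta=\tilde\Theta(mH^2/\sqrt T)$, large enough that $\mathrm{Solve}(0,\eta,\eta)$ lasts at most $T/2$ rounds. Start it at a uniformly random round of the first half of the epoch. In all other rounds, deploy the output of the previous epoch, initially an arbitrary policy. If $\eta>1/(40L)$, play and output any policy instead, since then $\phi\le H\le40LH\eta$.

The run of Solve is independent of its starting time. Each of its sweeps falls on a given round $t$ with probability at most $2/T$. By Property 7 and (14),
$$\mathbb E[\phi(\pi_t)]\le\tilde O(H\eta)+\frac2T\,\tilde O\Big(\frac{m^2H^5}\eta\Big)+O\Big(\frac HT\Big)=\tilde O\Big(\frac{mH^3}{\sqrt T}\Big).$$
Finally, $m=\tilde O(H^2S^2A^2)$ and $t=\Theta(T)$. ∎

## 5 Lower Bounds

A constant reward map is monotone, so lower bounds for MDPs apply. For MDPs, the minimax number of generative-model calls is of order $H^4SA/\varepsilon^2$, up to logarithms (see [22]), and $\Omega(H^3SA/\varepsilon^2)$ episodes are necessary [23]. Theorem 1 is thus within a factor $H$ of the single-agent rate, up to logarithms.

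Some dependence on $\beta$ is unavoidable, even for CURL. The argument is a reduction to noisy binary search, as used by Foster et al. [24] for finding small gradients.

**Theorem 4.** *Let $\varepsilon\le1/32$, $H=S=1$ and $A=2$. Suppose an algorithm returns an $\varepsilon$-equilibrium with probability at least $1/2$ in every potential game satisfying our assumptions. Then its budget is at least $\ln(\beta/(72\varepsilon))/(512\varepsilon^2)$ sweeps or episodes.*

*Proof.* Let $p$ be the mass on the first action. Choose $k\ge\beta/(18\varepsilon)$ points $p_i\in[\frac14,\frac34]$, spaced by $9\varepsilon/\beta$. In game $i$, rewards are independent Bernoulli variables. The second action has mean $\frac12$. The first has mean $\frac12+\beta(p_i-p)$, clipped to $[\frac12-8\varepsilon,\frac12+8\varepsilon]$.

Each game derives from a concave potential, and its exploitability is at least $\frac14\min(8\varepsilon,\beta|p-p_i|)$. An $\varepsilon$-equilibrium therefore identifies $i$.

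The observation in any round has conditional KL divergence at most $4(8\varepsilon)^2$ from the one obtained with fair coins. For uniform $i$, a run of $t$ rounds thus carries at most $256\varepsilon^2t$ nats of information about $i$. Fano's inequality requires at least $\frac12\ln(k/4)$. ∎

By Markov's inequality, this also rules out a worst-case rate $o(t^{-1/2})$ in Theorem 3. Applied to a uniformly chosen iterate, it rules out Nash regret $o(\sqrt T)$.

## 6 Conclusion

Up to logarithms, equilibria of monotone MFGs can be learned from a generative model with the same dependence on $S$, $A$ and $\varepsilon$ as optimal policies of MDPs. Anchoring also gives the optimal accuracy exponent without a simulator, and the optimal Nash-regret exponent with one.

Some gaps remain. Theorem 1 is a factor $H$ above the single-agent lower bound, and the polynomial factors in Theorems 2 and 3 are unlikely to be tight. Theorem 3 is a guarantee in expectation, which allows rare rounds of high exploitability. With episodes alone, we only locate the Nash-regret exponent between $1/2$ and $2/3$. Finally, as in [1], the dynamics do not depend on the population.
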